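\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[ruled,noend]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem*{remarks}{Remarks}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Var{\mathrm{Var}}
\def\tr{\mathrm{tr}}
\def\col{\mathrm{col}}
\def\op{\mathrm{op}}
\def\Rad{\mathrm{Rad}}
\def\cN{\mathcal{N}}
\def\cH{\mathcal{H}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\bX{\mathbf{X}}
\def\bY{\mathbf{Y}}
\def\bZ{\mathbf{Z}}
\def\sA{\mathscr{A}}
\def\PI{\mathrm{P}}
\def\CL{\mathrm{C}}

\title{Improving every classical learner\\ with time-series privileged information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Intermediate measurements of a time series are often on record when a model is trained but absent when it is used. Jung and Johansson (2022) proved that least squares can use such privileged information without increasing its risk, provided the data come from a latent linear-Gaussian system whose representation is known up to a linear transform. We extend this guarantee from least squares to arbitrary learning algorithms, and to any feature map whose span contains the representation. For known representations we find the exact threshold for a gain. With more samples $m$ than latent dimensions $d$, every learner that uses more of the labels than their norm is strictly improved. With $m\le d$, no classically admissible learner can be uniformly improved. We also bound the variance of the improved learner by an explicit contraction factor, which is attained for linear learners and holds for nonlinear ones up to a one-dimensional remainder. For a family of systems with horizon $T$, this yields sample complexity $O(d\log T)$, whereas all classical learners need $\Omega(dT)$ samples. A further bound covers unknown representations and arbitrary features.
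\end{abstract}

\section{Introduction}

A model that forecasts a patient's condition from a first examination is usually trained on records that also contain the later visits. Variables that are present in training and missing at prediction time are called \emph{privileged} \citep{vapnik}. Someone who already has a good algorithm for the forecasting task will want to know whether these variables can make \emph{that} algorithm better, and by how much.

\citet{karlsson} gave an answer for one algorithm. In a linear-Gaussian dynamical system, composing one-step least-squares fits has no larger risk than ordinary least squares (OLS) on the baseline variables. They called this method \emph{learning using privileged time series} (LuPTS). The main theorem of \citet{jung} carries the comparison over to latent systems observed through a nonlinear map, when the inverse of that map is known up to a linear transform.

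This theorem leaves four questions. It compares only with OLS, although in small samples one would normally use a regularized or nonlinear method; \citet{jung} list guarantees for regularized estimators as an open challenge. It expresses the gain as a conditional variance without bounding it. The gain vanishes when the samples do not outnumber the dimensions, and it was left undecided whether another privileged learner is preferable there. Finally, the theorem requires features that carry exactly the latent state.

\paragraph{Contributions.} We address these questions with one procedure, which randomizes the labels using the privileged data and averages the outputs of a given learner. It satisfies the risk identity of \citet{jung} for \emph{every} classical learner under a weaker condition on the features, and it reduces to their estimator when the learner is OLS (Section~\ref{sec:all}). Under their condition, we prove that the gain is strict for $m>d$ and give an explicit finite-sample variance contraction for linear and nonlinear learners (Section~\ref{sec:size}). We then prove a converse for $m\le d$, which shows in particular that no privileged learner dominates OLS there (Section~\ref{sec:converse}). For arbitrary features we give a risk bound whose constant depends on neither the observation map nor the features (Section~\ref{sec:unknown}). As an application, we separate privileged from classical sample complexity by a factor of order $T/\log T$ (Section~\ref{sec:example}). Complete proofs are in the appendices.

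\section{Prediction from baseline data in latent time series}

We observe $m$ independent copies of a series $X_1,\dots,X_T,Y$, with $T\ge2$, $X_t$ in a Euclidean space and $Y\in\R$. The data set is $D=(\bX_1,\dots,\bX_T,\bY)$, with one row per series. A learner $\sA$ is a measurable map from data sets to $\cH$, the Hilbert space of square-integrable functions of $X_1$. Its expected risk on a fresh pair $(X_1,Y)$ is
\[
\overline R(\sA)=\E\big[(\sA(D)(X_1)-Y)^2\big].
\]
A \emph{privileged} learner may use all of $D$. A \emph{classical} learner $\sA_\CL$ uses only $(\bX_1,\bY)$ and is otherwise unrestricted. It may be the lasso, a random forest or a neural network, including any tuning by cross-validation. If it is randomized, we condition on its seed.

We write $\E_1$ for expectation given $\bX_1$, and $\Var_1(g)=\E_1\|g-\E_1g\|^2$ for a random element $g$ of $\cH$. With $\bX_1$ fixed, a classical learner is a map
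\[
f:\R^m\to\cH,\qquad f(y)=\sA_\CL(\bX_1,y).
\]
Its output is $\hat h_\CL=f(\bY)$. We assume throughout that $\E_1\|\hat h_\CL\|^2<\infty$, and call the learner \emph{linear} if $f$ is linear.

\subsection{Latent dynamics and feature maps}

We use the model of \citet{jung}.

\begin{assumption}[Latent linear-Gaussian system]\label{asm}
There are latent states $Z_t\in\R^d$ and a measurable injection $\Psi$, with measurable left inverse $\Phi$, such that
\[
Z_{t+1}=A_t^\top Z_t+\epsilon_{t+1},\qquad X_t=\Psi(Z_t),\qquad Y=\beta^\top Z_T+\epsilon_Y .
\]
The variables $Z_1$, $\epsilon_t\sim\cN(0,\sigma_t^2I)$ and $\epsilon_Y\sim\cN(0,\sigma_Y^2)$ are independent. The noise variances are positive, and $Z_1$ has any law with finite second moments.
\end{assumption}

Put $\theta_T=\beta$ and $\theta_t=A_t\theta_{t+1}$. The \emph{outcome function} at time $t$ is $h_t(x)=\theta_t^\top\Phi(x)=\E[Y\mid X_t=x]$. The variance of $Y$ given $X_1$ is
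\[
\tau=\sum_{t=1}^T\gamma_t,\qquad\text{where}\quad \gamma_t=\sigma_{t+1}^2\|\theta_{t+1}\|^2\ \ (t<T),\qquad\gamma_T=\sigma_Y^2 .
\]
Thus $\overline R(\sA)=\tau+\E\|\sA(D)-h_1\|^2$, and we call the second term the excess risk. The matrix of latent states at time $t$ is $\bZ_t\in\R^{m\times d}$.

The privileged learner is given a measurable feature map $\hat\Phi$ with values in $\R^{\hat d}$. We distinguish two conditions.
\begin{itemize}
\item[(K)] \emph{Known representation:} $\hat\Phi=B\Phi$ for a matrix $B$ with linearly independent columns.
\item[(S)] \emph{Spanning features:} each of $h_2,\dots,h_T$ is a linear combination of the coordinates of $\hat\Phi$.
\end{itemize}
Condition (K) is the hypothesis of \citet[Theorem 1]{jung}. It implies (S), because $\Phi=B^\dagger\hat\Phi$. Condition (S) also holds when $\Phi$ lies somewhere in the span of a large dictionary. The features then need be neither Gaussian nor linear in their dynamics.

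\section{Improving a given learner with privileged time series}

Let $P_t$ be the orthogonal projection of $\R^m$ onto the column space of the feature matrix $\hat\Phi(\bX_t)\in\R^{m\times\hat d}$. Let $Q_t$ be uniformly distributed on the group of orthogonal matrices that fix this column space pointwise, independently for each $t$ given $D$. We define
\begin{equation}\label{eq:def}
\tilde\bY=Q_2Q_3\cdots Q_T\bY,\qquad \tilde h=f(\tilde\bY),\qquad \sA_\PI(D)=\hat h_\PI=\E[\tilde h\mid D].
\end{equation}
Algorithm~\ref{alg} draws $\tilde h$ without forming the matrices $Q_t$. It uses no parameter of the system, and the classical learner is free to use features other than $\hat\Phi$. Each step is a residual rotation, a device from Gaussian hypothesis testing \citep{langsrud,lin}.

\begin{algorithm}[t]
\caption{One draw of rotated LuPTS. The estimate $\hat h_\PI$ is the mean over draws.}\label{alg}
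\KwIn{Data $D$; feature map $\hat\Phi$; classical learner $\sA_\CL$}
$y\leftarrow\bY$\;
\For{$t=T,T-1,\dots,2$ \textnormal{with} $P_t\ne I$}{
draw $u$ uniformly from the unit sphere of $\ker P_t$\;
$y\leftarrow P_ty+\|y-P_ty\|\,u$\;
}
\Return $\tilde h=\sA_\CL(\bX_1,y)$
\end{algorithm}

Since $\E[Q_t\mid D]=P_t$, a linear learner needs no sampling: $\hat h_\PI=f(P_2\cdots P_T\bY)$. When $f$ is OLS on $\hat\Phi(\bX_1)$, this is the generalized LuPTS estimator of \citet{jung}. Below we write
\[
V_\CL=\Var_1(\hat h_\CL),\qquad V_\PI=\Var_1(\hat h_\PI).
\]

\subsection{Learning with features that span the outcome functions}\label{sec:all}

\begin{theorem}\label{thm:all}
Let Assumption~\ref{asm} hold and let $\sA_\CL$ be any classical learner.
\begin{itemize}
\item[(a)] Under (S), for every $m$ we have $\E_1\hat h_\PI=\E_1\hat h_\CL$ and $V_\CL-V_\PI=\E_1\|\tilde h-\hat h_\PI\|^2$. Hence, if $\sA_\CL$ has finite risk,
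\begin{equation}\label{eq:identity}
\overline R(\sA_\PI)=\overline R(\sA_\CL)-\E\big[\Var\big(\tilde h(X_1)\mid\hat h_\PI,X_1\big)\big].
\end{equation}
\item[(b)] Under (K), if $m>d$, then $V_\PI<V_\CL$ unless $f(y)$ is almost everywhere a function of $\|y\|$ alone.
\end{itemize}
\end{theorem}

\begin{proof}[Proof sketch]
The matrix $Q_t$ fixes the part of the labels that is determined by time $t$. What remains is spherical Gaussian noise, independent of $Q_2,\dots,Q_t$. So $(\bX_1,\tilde\bY)$ has the law of $(\bX_1,\bY)$, and averaging removes variance. If it removes none, then $f$ is invariant under a dense set of reflections. See Appendix~\ref{app:all}.
\end{proof}

\begin{remarks}
For OLS under (K), the pair $(\tilde h,\hat h_\PI)$ has the law of $(\hat h_\CL,\hat h_\PI)$, so \eqref{eq:identity} becomes Theorem 1 of \citet{jung}. The proof of (a) also allows zero noise variances and, after subtracting $h_1$ from every hypothesis, any law of $Z_1$. Averaging only $n$ draws of Algorithm~\ref{alg} gives the fraction $1-1/n$ of the gain. By Jensen's inequality, $\sA_\PI$ is also no worse than $\sA_\CL$ for any loss that is convex in the prediction.
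\end{remarks}

\subsection{The size of the gain for known representations}\label{sec:size}

For an integer $n\ge d$, define
\begin{equation}\label{eq:rho}
\begin{gathered}
q_1=\|\bZ_1\|_\op^2,\qquad q_{t+1}=\|A_t\|_\op^2\,q_t+n\sigma_{t+1}^2,\\
\pi_t=\prod_{r=2}^t\Big(1-\frac{(n-d)\sigma_r^2}{q_r}\Big),\qquad \rho_n=\frac1\tau\sum_{t=1}^T\gamma_t\pi_t .
\end{gathered}
\end{equation}
Here $\pi_1=1$, the sequence $\pi_t$ is positive and nonincreasing, and $\rho_n<1$ whenever $n>d$.

Rotations preserve $\|\bY\|$, so no contraction can hold for all nonlinear learners without a correction for the radial direction. To define it, smooth the learner by $F_s(y)=\E f(y+\sqrt{\tau-s}\,\xi)$, where $\xi\sim\cN(0,I_m)$ and $0\le s\le\tau$. Let $W_s\sim\cN(\bZ_1\theta_1,sI_m)$ and set
\[
\Rad(f)=\int_0^\tau\E_1\big\|\partial_{\rm rad}F_s(W_s)\big\|^2\,ds,
\]
where $\partial_{\rm rad}$ is the derivative at $y$ in the direction $y/\|y\|$. The same integral with the full gradient equals $V_\CL$. Thus $\Rad(f)$ is the contribution of one direction out of $m$.

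\begin{theorem}\label{thm:size}
Let Assumption~\ref{asm} and (K) hold, with $m>d$.
\begin{itemize}
\item[(a)] For every linear classical learner, $V_\PI\le\rho_mV_\CL$.
\item[(b)] For every classical learner, $V_\PI\le\rho_{m-1}V_\CL+\Rad(f)$. If $f$ is $L$-Lipschitz, then $\Rad(f)\le\tau L^2$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof sketch]
For a linear learner, the noise of step $t$ is multiplied by $P_2\cdots P_t$. These projections are dependent. We control their product by a monotone recursion in two quantities, whose solution is \eqref{eq:rho}. For a nonlinear learner, the gradient is itself correlated with the projections. We show that, after conditioning on $W_s$ and removing the radial direction, the projections come from a new linear-Gaussian system. It has $m-1$ rows and no larger transition norms, so the same recursion applies. See Appendix~\ref{app:size}.
\end{proof}

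\begin{remarks}
Part (a) covers OLS, ridge and kernel ridge regression with a fixed penalty, and nearest-neighbour averages. It is an equality for all $m>d$, all $T$ and all linear learners when every $A_t=0$. For OLS it is also asymptotically exact as $m\to\infty$, if each $A_t$ is a multiple of an orthogonal matrix and $\E Z_1Z_1^\top$ is a positive multiple of $I$.

For part (b), consider least squares on $\bZ_1$ with any fixed convex penalty, such as the lasso. The fitted values are a proximal map of the labels, hence $1$-Lipschitz. If $\bZ_1$ has rank $d$ and $\Sigma=\E Z_1Z_1^\top$, then
\[
\Rad(f)\le\tau\,\|\Sigma^{1/2}(\bZ_1^\top\bZ_1)^{-1}\Sigma^{1/2}\|_\op .
\]
For well-conditioned designs this is of order $\tau/m$, the cost of estimating a single coefficient.
\end{remarks}

\subsection{Learning with no more samples than latent dimensions}\label{sec:converse}

Under (K) with $m\le d$, all of $P_2,\dots,P_T$ are almost surely the identity and Algorithm~\ref{alg} changes nothing. \citet[Proposition 1]{jung} observed this for generalized LuPTS, and noted that it does not exclude a better privileged learner. The next result excludes one.

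Fix $\Psi$, the law of $Z_1$ and the baseline data $\bX_1$. We say that a learner is \emph{never worse} than another if its risk given $\bX_1$ is no larger for any choice of $(A_t,\beta,\sigma_t,\sigma_Y)$. A classical learner is \emph{classically admissible} if no other classical learner is never worse and sometimes strictly better.

\begin{theorem}\label{thm:converse}
Let $m\le d$ and let $\bZ_1$ have rank $m$.
\begin{itemize}
\item[(a)] A privileged learner that is never worse than a classically admissible learner equals it almost surely.
\item[(b)] Under (K), minimum-norm OLS is classically admissible.
\end{itemize}
Both statements also hold for the unconditional risk $\overline R$, provided that $\bZ_1$ has rank $m$ almost surely and the classical learner has finite risk in every system.
\end{theorem}

\begin{proof}[Proof sketch]
Draw the transitions at random, choose $\beta$ to keep $\theta_1$ fixed, and let the transition noise tend to zero. In the limit the privileged data are independent of the labels. When $m\le d$ they still have a positive density, so any dependence on them is penalized. See Appendix~\ref{app:converse}.
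\end{proof}

Theorems~\ref{thm:all}(b) and~\ref{thm:converse} show that $m=d+1$ is the exact sample size at which privileged information begins to give uniform improvements.

\subsection{Arbitrary feature maps for unknown representations}\label{sec:unknown}

We now drop all conditions on $\hat\Phi$. It may, for instance, be a fixed draw of random features. Its quality enters through
\[
\varepsilon^2=\frac1m\sum_{t=2}^T\E_1\|(I-P_t)\bZ_t\theta_t\|^2 .
\]
This quantity vanishes under (S). In general, $\E\varepsilon^2\le\sum_{t\ge2}\inf_w\E(h_t(X_t)-w^\top\hat\Phi(X_t))^2$, because $P_t$ gives the best fit on the sample.

Suppose that $f$ is $L$-Lipschitz, and $\ell$-Lipschitz in each label separately. We may take $0<L\le\sqrt m\,\ell$. Then $k=m\ell^2/L^2\ge1$ acts as the effective dimension of the learner.

\begin{theorem}\label{thm:unknown}
Let Assumption~\ref{asm} hold, let $\hat\Phi$ be arbitrary, and suppose $\|\bZ_1\|_F^2\le\kappa m$. With $f$ as above and $b=\|\E_1\hat h_\CL-h_1\|$,
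\[
\big(\E_1\|\hat h_\PI-h_1\|^2\big)^{1/2}\le(b^2+V_*)^{1/2}+2\sqrt m\,L\,\varepsilon,
\]
where
\[
V_*=\min\Big\{V_\CL,\ \frac{\gamma_1}{\tau}V_\CL+C\,\tau m\ell^2\Big(\frac{\hat d}m+k^{-2/(3d+2)}\Big)\Big\}.
\]
The constant $C$ depends only on $\kappa$, $d$ and $(A_t,\beta,\sigma_t,\sigma_Y)$.
\end{theorem}

\begin{proof}[Proof sketch]
The approximation errors of the different steps add in squares. Given the baseline data and the labels, most series whose second states lie in a common small cube are exchangeable. A projection of rank $\hat d$ computed from those states therefore cannot align with many directions of the learner's gradient. See Appendix~\ref{app:unknown}.
\end{proof}

\begin{remarks}
The classical excess risk given $\bX_1$ is $b^2+V_\CL$. Suppose that the labels have comparable influence, so that $V_\CL$ is of order $\tau m\ell^2$. If $k\to\infty$, $\hat d/m\to0$ and $mL^2\varepsilon^2=o(V_\CL)$, then the privileged excess risk is at most $b^2+(\gamma_1/\tau)V_\CL+o(b^2+V_\CL)$. Only the noise of the first transition remains, although $\Phi$ has not been identified. The factor is exact for linear learners under (S), since \eqref{eq:linvar} below gives $V_\PI\ge(\gamma_1/\tau)V_\CL$. The classical learner may use a universal kernel; only the features used for rotation must number fewer than $m$.
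\end{remarks}

\section{Example: long prediction horizons}\label{sec:example}

The experiments of \citet{karlsson} and \citet{jung} suggest that the advantage of privileged learning grows with $T$. Theorem~\ref{thm:size} proves this for rotating random walks, against all classical learners. Let $\mathcal W$ be the family with $d\ge2$, $\Psi$ the identity, $Z_1\sim\cN(0,I)$, unknown orthogonal matrices $A_t$, an unknown unit vector $\beta$, and all noise variances equal to one.

\begin{corollary}\label{cor}
There is an absolute constant $C$ such that, for $m\ge2d+6$ and every system in $\mathcal W$, the excess risk of LuPTS is at most
\[
C\,\frac dm\,T^{d/m}(1+\log T).
\]
For every $m$, each classical learner has excess risk at least $\frac18\min\{1,dT/(4m)\}$ on some system in $\mathcal W$.
\end{corollary}

Excess risk $\delta<1/8$ therefore takes $O(d\log T/\delta)$ privileged samples, but at least $dT/(32\delta)$ classical ones. The proof is in Appendix~\ref{app:cor}.

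\section{Related work}

The closest results are those of \citet{karlsson} and \citet{jung}. The former identify LuPTS as a Rao--Blackwellization of OLS by reflecting residuals, and our construction develops that idea. Under (K), the existence of some learner that is never worse than a given one also follows from the Rao--Blackwell theorem, applied to the Gram and cross-product matrices of consecutive states. That argument does not cover (S), and it gives no criterion for strictness, no rate and no converse. Residual rotations were used for exact tests by \citet{langsrud} and, in Gaussian graphical models, by \citet{lin}. \citet{breiman} proposed averaging a learner over randomly perturbed labels. Our perturbation differs in that it preserves the law of the classical data exactly.

\citet{guo} prove asymptotic efficiency of recursive least squares among covariance-based estimators of total effects. \citet{somalwar} compute the asymptotic errors of single-step and multi-step linear predictors. In tabular reinforcement learning, \citet{cheikhi} characterize the asymptotic gain of temporal-difference learning over Monte Carlo. These works treat particular estimators as the sample size grows, while Theorem~\ref{thm:size} treats arbitrary learners at a given sample size.

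Generalized distillation \citep{lopez} and surrogate training \citep{xia} also pass privileged information to a learner through its labels. They use predicted labels, which in general change the bias of a nonlinear learner.

\section{Discussion}

In latent linear-Gaussian systems, the benefit of privileged time series is not tied to least squares. One procedure preserves the bias of any learner and lowers its variance. For known representations it does so from $m=d+1$ samples on, which is the earliest possible.

The exact identity relies on spherical Gaussian noise in the outcome. The factor $\rho_n$ uses operator norms, so it can be loose for strongly anisotropic transitions, and $\Rad(f)$ can be loose for learners that oscillate in the radial direction. We do not claim that the exponent of $k$ in Theorem~\ref{thm:unknown} is optimal. Theorem~\ref{thm:converse} concerns improvement over all systems at once, and leaves room for gains on restricted families such as stationary systems. Whether exact dominance is possible when $d<m$ but the only available spanning dictionary has rank $m$ on the sample remains open.

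\appendix
\section*{Appendix}

Unless stated otherwise, all laws and expectations below are conditional on $\bX_1$. Write
\[
\bZ_{t+1}=\bZ_tA_t+\sigma_{t+1}G_{t+1},\qquad v_t=\bZ_t\theta_t,\qquad v_{T+1}=\bY,\qquad e_t=v_{t+1}-v_t,
\]
where the $G_t$ have independent standard normal entries. Each $Q_t$ is generated from $\bX_t$ and an independent seed, and $\E_Q$ averages over the seeds only. Put $O_1=I$ and $O_t=Q_2\cdots Q_t$. Let
\[
\cF_t=\sigma(\bX_1,\dots,\bX_t),\qquad\cF_{T+1}=\sigma(D),\qquad\cG_t=\sigma(\cF_t,Q_2,\dots,Q_t).
\]
Then $e_t\sim\cN(0,\gamma_tI)$ is independent of $\cG_t$, and it is $\cG_{t+1}$-measurable for $t<T$.

We fix an orthonormal basis of $\cH$. The gradient of a map $\R^m\to\cH$ is then a matrix with $m$ rows and one column for each basis element, and $\|\cdot\|_F$ denotes its Frobenius norm. Empty matrix products are the identity.

\section{Proof of Theorem~\ref{thm:all}}\label{app:all}

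\begin{lemma}\label{lem:law}
For any $\hat\Phi$, put $\delta_t=(I-P_t)v_t$ and $\bY^*=v_1+\sum_{t=1}^TO_te_t$.
\begin{itemize}
\item[(i)] The vector $O_te_t$ is $\cN(0,\gamma_tI)$ and independent of $\cG_t$. Hence $\bY^*$ has the law $\cN(v_1,\tau I)$ of $\bY$. Moreover, $\bY^*=v_2+Q_2\zeta$, where $\zeta$ is a function of $(D,Q_3,\dots,Q_T)$, has law $\cN(0,(\tau-\gamma_1)I)$, and is independent of $\cG_2$.
\item[(ii)] For $1\le t\le T$,
\[
O_tv_{t+1}=v_1+\sum_{r=1}^tO_re_r+\sum_{r=2}^t(O_r-O_{r-1})\delta_r .
\]
In particular, $\tilde\bY=\bY^*$ under (S).
\item[(iii)] Under (K), put $\tilde\bZ_t=O_t\bZ_t$. Then $(\tilde\bZ_1,\dots,\tilde\bZ_T,\tilde\bY)$ has the law of $(\bZ_1,\dots,\bZ_T,\bY)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The matrix $O_t$ is orthogonal and $\cG_t$-measurable, so the law of $O_te_t$ given $\cG_t$ is $\cN(0,\gamma_tI)$. The earlier summands are $\cG_t$-measurable, so the summands are independent. The same reasoning applies to $\zeta=\sum_{t\ge2}Q_3\cdots Q_te_t$.

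(ii) For $t\ge2$ we have $(Q_t-I)v_t=(Q_t-I)\delta_t$. Hence
\[
O_tv_{t+1}=O_{t-1}v_t+(O_t-O_{t-1})\delta_t+O_te_t,
\]
and the formula follows by induction. Under (S), $\delta_t=0$ for all $t\ge2$.

(iii) Under (K), $P_t$ projects onto $\col(\bZ_t)$, so $Q_t\bZ_t=\bZ_t$. Therefore
\[
\tilde\bZ_{t+1}=O_t\bZ_{t+1}=\tilde\bZ_tA_t+\sigma_{t+1}O_tG_{t+1},\qquad\tilde\bY=\tilde\bZ_T\beta+O_Te_T .
\]
As in (i), $O_tG_{t+1}$ is a standard Gaussian matrix independent of $\cG_t$.
\end{proof}

\paragraph{Proof of part (a).} By Lemma~\ref{lem:law}, $\tilde h$ and $\hat h_\CL$ have the same law. Since $\hat h_\PI=\E[\tilde h\mid D]$, the means agree and $V_\CL=V_\PI+\E_1\|\tilde h-\hat h_\PI\|^2$. Add the common squared bias and average over $\bX_1$. This gives \eqref{eq:identity}, because $\E[\tilde h\mid\hat h_\PI]=\hat h_\PI$. \qed

\medskip
The transformation in Lemma~\ref{lem:law}(iii) preserves $\bZ_1$, $\bZ_t^\top\bZ_t$, $\bZ_t^\top\bZ_{t+1}$ and $\bZ_T^\top\bY$. It therefore preserves the LuPTS estimate, which proves the first remark after Theorem~\ref{thm:all}.

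\paragraph{Proof of part (b).} Let $H$ be the group of orthogonal matrices $Q$ with $f\circ Q=f$ almost everywhere. The map $f$ is locally square integrable, so $Q\mapsto f\circ Q$ is continuous into $L^2$ of every ball centred at the origin. Hence $H$ is closed.

Suppose $V_\PI=V_\CL$. Then $f(\tilde\bY)=\hat h_\PI$ almost surely. Let $Q_2'$ be a copy of $Q_2$ generated from a fresh seed. Since $\tilde\bY=Q_2(v_2+\zeta)$, we have
\[
f\big(Q_2(v_2+\zeta)\big)=f\big(Q_2'(v_2+\zeta)\big)\quad\text{almost surely}.
\]
The vector $\zeta$ is independent of $(\bZ_2,Q_2,Q_2')$, and it has a positive density because $\tau-\gamma_1\ge\sigma_Y^2>0$. Thus $Q_2Q_2'^\top\in H$ almost surely.

Given $\bZ_2$, this matrix is uniform on the group that fixes $\col(\bZ_2)$ pointwise. As $H$ is closed, it contains that whole group for almost every $\bZ_2$. In particular, it contains $I-2uu^\top$ for every unit vector $u\perp\col(\bZ_2)$. Since $m>d$ and $\bZ_2$ has a positive density, such vectors $u$ are dense in the sphere. So $H$ contains all reflections and is the full orthogonal group. Averaging $f$ over this group shows that it agrees almost everywhere with a function of $\|y\|$. \qed

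\section{Proof of Theorem~\ref{thm:size}}\label{app:size}

\subsection{Products of dependent projections}

\begin{lemma}\label{lem:one}
Let $n>d$ and $Z=M+\sigma G\in\R^{n\times d}$, with $M$ fixed, $\sigma>0$ and $G$ standard Gaussian. Let $P$ project onto $\col(Z)$. For every $w\ne0$,
\[
\E\|(I-P)w\|^2\ge\frac{(n-d)\sigma^2\|w\|^4}{n\sigma^2\|w\|^2+\|M^\top w\|^2}.
\]
\end{lemma}

\begin{proof}
By scaling and a rotation of the rows, take $\sigma=1$ and $w$ the first coordinate vector. Let $z$ be the first row of $Z$ and $S$ the Gram matrix of the other $n-1\ge d$ rows. Then $S$ is almost surely invertible, and the Sherman--Morrison formula gives
\[
\|(I-P)w\|^2=\frac1{1+z^\top S^{-1}z}=\frac{R}{R+\|z\|^2},\qquad R=\frac{\|z\|^2}{z^\top S^{-1}z}.
\]
Condition on $z$ and rotate the columns so that $z$ lies along the first axis. Then $R=1/(S^{-1})_{11}$ is the squared distance in $\R^{n-1}$ from the first column to the span of the other $d-1$. Given those columns, it is a noncentral chi-square variable with $n-d$ degrees of freedom. It thus dominates a central one stochastically, and replacing $R$ by an independent $\chi^2_{n-d}$ variable can only lower the expectation.

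Next, $\|z\|^2$ has the law of $\chi^2_{d+2N}$, where $N$ is Poisson with mean $\|M^\top w\|^2/2$. Given $N$, the ratio is a beta variable with mean $(n-d)/(n+2N)$. Jensen's inequality in $N$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:prod}
Let $n\ge d$ and let $q_t,\pi_t$ be as in \eqref{eq:rho}. Consider $n\times d$ matrices $\bar Z_{r+1}=\bar Z_r\bar A_r+\sigma_{r+1}\bar G_{r+1}$, with independent standard Gaussian $\bar G_r$. Suppose that $\bar Z_1$ and the $\bar A_r$ are deterministic, with $\|\bar Z_1\|_\op^2\le q_1$ and $\|\bar A_r\|_\op\le\|A_r\|_\op$. If $\bar P_r$ projects onto $\col(\bar Z_r)$, then every fixed $w\in\R^n$ satisfies
\[
\E\|\bar P_t\cdots\bar P_2w\|^2\le\pi_t\|w\|^2 .
\]
\end{lemma}

\begin{proof}
The case $n=d$ is trivial, so let $n>d$ and $\|w\|=1$. Put $w_1=w$, $w_{r+1}=\bar P_{r+1}w_r$ and
\[
x_r=\E\|w_r\|^2,\qquad b_r=\E\|\bar Z_r^\top w_r\|^2 .
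\]
We prove by induction that $x_r\le\pi_r$ and $b_r\le q_r\pi_r$. Both hold for $r=1$. Fix $r$, and abbreviate $a=\|A_r\|_\op$ and $\sigma=\sigma_{r+1}$. By \eqref{eq:rho},
\begin{equation}\label{eq:qpi}
q_{r+1}\pi_{r+1}=(a^2q_r+d\sigma^2)\pi_r .
\end{equation}

We have $\bar Z_{r+1}^\top w_{r+1}=\bar Z_{r+1}^\top w_r=\bar A_r^\top\bar Z_r^\top w_r+\sigma\bar G_{r+1}^\top w_r$, and $\bar G_{r+1}$ is independent of $(\bar Z_r,w_r)$. Hence
\[
b_{r+1}\le a^2b_r+d\sigma^2x_r\le q_{r+1}\pi_{r+1}.
\]
For the other bound we may assume $x_r>0$. Apply Lemma~\ref{lem:one} conditionally on the past, and then the Cauchy--Schwarz inequality in the form $\E[U^2/V]\ge(\E U)^2/\E V$. This gives
\[
x_{r+1}\le x_r-\frac{(n-d)\sigma^2x_r^2}{n\sigma^2x_r+a^2b_r}
=\Big(\frac1{x_r}+\frac{(n-d)\sigma^2}{d\sigma^2x_r+a^2b_r}\Big)^{-1}.
\]
The right side is nondecreasing in both $x_r$ and $b_r$. At $(\pi_r,q_r\pi_r)$ it equals $\pi_r(a^2q_r+d\sigma^2)/q_{r+1}$, which is $\pi_{r+1}$ by \eqref{eq:qpi}.
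\end{proof}

\subsection{Linear learners}

Let $f$ be linear with constant gradient $J$, so that $V_\CL=\tau\|J\|_F^2$. Under (S), Lemma~\ref{lem:law} gives $\E_Q\tilde\bY=v_1+\sum_tP_2\cdots P_te_t$. The summands are martingale differences, so
\begin{equation}\label{eq:linvar}
V_\PI=\sum_{t=1}^T\gamma_t\,\E_1\|P_t\cdots P_2J\|_F^2 .
\end{equation}
Under (K), apply Lemma~\ref{lem:prod} with $n=m$ to each column of $J$. This proves part (a). \qed

\paragraph{Sharpness.} If every $A_t=0$, the $P_t$ with $t\ge2$ are independent uniform projections of rank $d$. The expectation in \eqref{eq:linvar} is then $(d/m)^{t-1}\|J\|_F^2=\pi_t\|J\|_F^2$.

Suppose instead that each $A_t$ is a multiple of an orthogonal matrix and $\E Z_1Z_1^\top=\lambda_1I$ with $\lambda_1>0$. The unconditional second moments are $\lambda_tI$, where $\lambda_{t+1}=\|A_t\|_\op^2\lambda_t+\sigma_{t+1}^2$. Put $S_t=\bZ_t^\top\bZ_t$ and $\hat A_t=S_t^{-1}\bZ_t^\top\bZ_{t+1}$. For OLS, in a suitable basis of $\cH$,
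\[
J=\sqrt{\lambda_1}\,\bZ_1S_1^{-1},\qquad P_t\cdots P_2J=\sqrt{\lambda_1}\,\bZ_tS_t^{-1}\hat A_{t-1}^\top\cdots\hat A_1^\top .
\]
By the law of large numbers, $\|P_t\cdots P_2J\|_F^2/\|J\|_F^2$ and $\pi_t$ both tend to $(\lambda_1/\lambda_t)\prod_{r<t}\|A_r\|_\op^2$. Bounded convergence gives $V_\PI/V_\CL-\rho_m\to0$ almost surely.

\subsection{Nonlinear learners}

Put $J_s=\nabla F_s$ and $j(s)=\E_1\|J_s(W_s)\|_F^2$. We use the standard heat-semigroup formula for a Gaussian variance \citep{bgl}:
\begin{equation}\label{eq:heat}
\Var_1F_u(W_u)=\int_0^uj(s)\,ds\quad(0\le u\le\tau),\qquad\text{and $j$ is nondecreasing}.
\end{equation}
Indeed, if $W_s$ is realized as a Brownian motion, then $F_s(W_s)$ and $J_s(W_s)$ are martingales, and the formula is It\^o's isometry. For $u=\tau$ the left side is $V_\CL$.

The quantities $V_\PI$, $V_\CL$ and $\Rad(f)$ are nonnegative quadratic forms in $f$, each bounded by $\E_1\|f(\bY)\|^2$. By density, it suffices to prove part (b) for bounded $f$. Then $F_s$ is smooth with bounded gradient for $s<\tau$, and we may differentiate under expectations. From here on, $\pi_t$ is computed with $n=m-1$.

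\paragraph{Step 1: decomposition over time.} Let $\tau_t=\sum_{r<t}\gamma_r$, and define the $\cF_t$-measurable function
\[
g_{t,s}(y)=\E_QF_s(O_ty).
\]
By Lemma~\ref{lem:law}(i) and (ii), $\E[\hat h_\PI\mid\cF_{t+1}]=g_{t,\tau_{t+1}}(v_t+e_t)$. Gaussian smoothing commutes with orthogonal maps, so $g_{t,s}$ is the smoothing of $g_{t,\tau_{t+1}}$ with variance $\tau_{t+1}-s$. Apply the variance formula conditionally on $\cF_t$ and sum the variances of the martingale increments. We obtain
\begin{equation}\label{eq:doob}
V_\PI=\sum_{t=1}^T\int_{\tau_t}^{\tau_{t+1}}\E_1\|\nabla g_{t,s}(W)\|_F^2\,ds,\qquad W=v_t+\sqrt{s-\tau_t}\,\xi,
\end{equation}
where $\xi\sim\cN(0,I_m)$ is independent of everything else. The vector $W$ has the law of $W_s$. For $t=1$ the integrand is $j(s)$. In Steps 2 and 3, fix $t\ge2$ and $s\in(\tau_t,\tau_{t+1})$.

\paragraph{Step 2: from rotations to projections.} Hold the data and $W$ fixed. Put $y_{t+1}=W$ and $y_r=Q_ry_{r+1}$ for $r=t,\dots,2$, and write $\tilde W=y_2=O_tW$. Then
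\[
\nabla g_{t,s}(W)=\E_Q\big[(Q_2\cdots Q_t)^\top J_s(\tilde W)\big].
\]
Let $K_r$ project onto $\col(\bZ_r)+\R y_{r+1}$. The orthogonal matrix $2K_r-I$ fixes $\col(\bZ_r)$ pointwise, and among the rotations it depends only on $Q_{r+1},\dots,Q_t$. Replacing $Q_r$ by $Q_r(2K_r-I)$ therefore preserves the joint law of the rotations. It also leaves all the vectors $y_2,\dots,y_{t+1}$ unchanged, and hence all of $K_2,\dots,K_t$. Averaging the original and the replaced expression turns the factor $Q_r$ into $Q_rK_r$. Doing this for each $r$ in turn gives
\[
\nabla g_{t,s}(W)=\E_Q\big[(Q_2K_2\cdots Q_tK_t)^\top J_s(\tilde W)\big].
\]
Put $\tilde K_r=O_rK_rO_r^\top$. Since $O_ry_{r+1}=\tilde W$, this is the projection onto $\col(\tilde\bZ_r)+\R\tilde W$. Also $Q_2K_2\cdots Q_tK_t=\tilde K_2\cdots\tilde K_tO_t$. By Jensen's inequality,
\[
\|\nabla g_{t,s}(W)\|_F^2\le\E_Q\|\tilde K_t\cdots\tilde K_2J_s(\tilde W)\|_F^2 .
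\]
Now $\tilde W=\tilde\bZ_t\theta_t+\sqrt{s-\tau_t}\,O_t\xi$, and $O_t\xi$ is standard Gaussian and independent of $\cG_t$. By Lemma~\ref{lem:law}(iii), $(\tilde\bZ_1,\dots,\tilde\bZ_t,\tilde W)$ has the law of $(\bZ_1,\dots,\bZ_t,W)$. Writing $P_r^+$ for the projection onto $\col(\bZ_r)+\R W$, we conclude that
\begin{equation}\label{eq:plus}
\E_1\|\nabla g_{t,s}(W)\|_F^2\le\E_1\|P_t^+\cdots P_2^+J_s(W)\|_F^2 .
\end{equation}

\paragraph{Step 3: the system conditioned on $W$.} Let $r<t$. Given $\bZ_1,\dots,\bZ_r$, the vector $W-v_r$ is the sum of $\sigma_{r+1}G_{r+1}\theta_{r+1}$ and an independent $\cN(0,(s-\tau_{r+1})I)$ vector. Define
\[
c_r=\frac{\sigma_{r+1}^2}{s-\tau_r}\,\theta_{r+1},\qquad\Lambda_r=I-\theta_{r+1}c_r^\top .
\]
The matrix $\Lambda_r$ is symmetric, and $0\prec\Lambda_r\preceq I$ because $\gamma_r<s-\tau_r$. Gaussian conditioning, row by row, shows that given $W$ as well, $\sigma_{r+1}G_{r+1}$ has mean $(W-v_r)c_r^\top$ and independent rows with covariance $\sigma_{r+1}^2\Lambda_r$. Since $v_r=\bZ_rA_r\theta_{r+1}$, it follows that
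\[
\bZ_{r+1}=\bZ_rA_r\Lambda_r+Wc_r^\top+\sigma_{r+1}G'_{r+1}\Lambda_r^{1/2},
\]
where $G_2',\dots,G_t'$ are standard Gaussian matrices, independent of each other and of $W$.

Condition on $W$, which is nonzero almost surely. Let $\omega=W/\|W\|$, and let the columns of $U\in\R^{m\times(m-1)}$ be an orthonormal basis of $W^\perp$. With $\Lambda_0=I$, put $\bar Z_r=U^\top\bZ_r\Lambda_{r-1}^{-1/2}$. Then
\[
\bar Z_{r+1}=\bar Z_r\big(\Lambda_{r-1}^{1/2}A_r\Lambda_r^{1/2}\big)+\sigma_{r+1}U^\top G'_{r+1}.
\]
The new transitions have operator norm at most $\|A_r\|_\op$, and $\|\bar Z_1\|_\op\le\|\bZ_1\|_\op$. So Lemma~\ref{lem:prod} applies with $n=m-1$. Moreover $P_r^+=\omega\omega^\top+U\bar P_rU^\top$, whence
\[
\|P_t^+\cdots P_2^+J_s(W)\|_F^2=\|\omega^\top J_s(W)\|^2+\|\bar P_t\cdots\bar P_2U^\top J_s(W)\|_F^2 .
\]
Given $W$, the columns of $U^\top J_s(W)$ are fixed vectors. Lemma~\ref{lem:prod} and \eqref{eq:plus} therefore give
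\[
\E_1\|\nabla g_{t,s}(W)\|_F^2\le\E_1\|\partial_{\rm rad}F_s(W_s)\|^2+\pi_t\,j(s).
\]

\paragraph{Step 4: summation.} Let $\pi(s)=\pi_t$ on $(\tau_t,\tau_{t+1})$. By \eqref{eq:doob},
\[
V_\PI\le\Rad(f)+\int_0^\tau\pi(s)j(s)\,ds .
\]
As $\pi$ is nonincreasing and $j$ is nondecreasing, Chebyshev's integral inequality bounds the integral by $\tau^{-1}\int_0^\tau\pi\cdot\int_0^\tau j=\rho_{m-1}V_\CL$. Finally, if $f$ is $L$-Lipschitz then so is every $F_s$, and hence $\Rad(f)\le\tau L^2$. \qed

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

Both parts use limits of Bayes risks, in the manner of \citet{blyth}.

\paragraph{Proof of part (a).} The excess risk of a classical learner $f$ depends on the system only through $(\theta_1,\tau)$. Denote it by $\mathcal E_f(\theta_1,\tau)$. As $\Psi$ is fixed, a privileged learner is a function $g(z,y)$ of $z=(\bZ_2,\dots,\bZ_T)$ and the labels. Suppose that $g$ is never worse than $f$.

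Let $\mu$ be the law of $(\bZ_1A_1,\bZ_1A_1A_2,\dots,\bZ_1A_1\cdots A_{T-1})$ when the $A_t$ are independent standard Gaussian matrices. A matrix of rank $m$ in $\R^{m\times d}$, multiplied by such an $A_t$, has a nondegenerate Gaussian law on $\R^{m\times d}$ and again has rank $m$ almost surely. Hence $\mu$ is equivalent to Lebesgue measure. We claim that, for all $\theta_1\in\R^d$ and $\tau>0$,
\begin{equation}\label{eq:limit}
\iint\|g(z,y)-h_1\|^2\,\mu(dz)\,\cN(\bZ_1\theta_1,\tau I)(dy)\le\mathcal E_f(\theta_1,\tau).
\end{equation}

Fix $\theta_1$, $\tau$ and $\eta>0$. Draw standard Gaussian matrices $A_t$, and set
\[
\beta=(A_1\cdots A_{T-1})^{-1}\theta_1,\qquad\sigma_2=\dots=\sigma_T=\eta,\qquad\sigma_Y^2=\tau-\eta^2\sum_{t=2}^T\|\theta_t\|^2 .
\]
Whenever $\sigma_Y^2>0$, this is a valid system with the prescribed $(\theta_1,\tau)$. Averaging the risk comparison over these systems gives
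\begin{equation}\label{eq:avg}
\E\big[\mathbf 1\{\sigma_Y^2>0\}\,\|g-h_1\|^2\big]\le\mathcal E_f(\theta_1,\tau).
\end{equation}
Almost surely $\bZ_t\bZ_t^\dagger=I_m$. Thus $\bZ_{t+1}=\bZ_tA_t'$, where $A_t'=A_t+\eta\bZ_t^\dagger G_{t+1}$. Given the noise matrices and the earlier transitions, this is a translation of $A_t$. With $\phi$ the standard Gaussian density, the left side of \eqref{eq:avg} is therefore the integral of $\|g-h_1\|^2$ over $(A',G,y)$ against
\[
\mathbf 1\{\sigma_Y^2>0\}\ \cN(y;\bZ_T\beta,\sigma_Y^2I)\prod_{t=1}^{T-1}\phi(G_{t+1})\,\phi(A_t'-\eta\bZ_t^\dagger G_{t+1}).
\]
Here $\bZ_t=\bZ_1A_1'\cdots A_{t-1}'$, so the integrand $\|g-h_1\|^2$ does not depend on $\eta$. Fix $(A',G,y)$ with all $A_t'$ invertible and let $\eta\to0$. Then $A_t\to A_t'$, $\bZ_T\beta\to\bZ_1\theta_1$ and $\sigma_Y^2\to\tau$. The density converges to $\cN(y;\bZ_1\theta_1,\tau I)\prod_t\phi(G_{t+1})\phi(A_t')$, and Fatou's lemma yields \eqref{eq:limit}.

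The measure $\mu$ does not depend on the system, so $\bar g(y)=\int g(z,y)\,\mu(dz)$ is a classical learner. By \eqref{eq:limit},
\[
\mathcal E_{\bar g}(\theta_1,\tau)+\iint\|g(z,y)-\bar g(y)\|^2\,\mu(dz)\,\cN(\bZ_1\theta_1,\tau I)(dy)\le\mathcal E_f(\theta_1,\tau).
\]
If $f$ is classically admissible, this forces $\mathcal E_{\bar g}=\mathcal E_f$ and $g=\bar g$ almost everywhere. It also forces $\bar g=f$ almost everywhere, since otherwise $(f+\bar g)/2$ would be strictly better than $f$. In every system $(z,y)$ has a density, so $g=f$ almost surely. \qed

\paragraph{Proof of part (b).} Let $f$ be minimum-norm OLS, with gradient $J$, and put $M=B^\top B$. Then
\[
f(y)=\big(M\bZ_1^\top(\bZ_1M\bZ_1^\top)^{-1}y\big)^\top\Phi .
\]
Give $\theta_1$ the prior $\cN(0,M)$ and let $\bY=v_1+\sqrt\tau\,\xi$. Then $f(v_1)=\E[h_1\mid v_1]$, so $h_1-f(v_1)$ is centred and independent of $(v_1,\bY)$. If a classical learner $g$ is never worse than $f$, integrating over the prior gives
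\[
\E\|g(\bY)-f(v_1)\|^2\le\E\|f(\bY)-f(v_1)\|^2=\tau\|J\|_F^2 .
\]
Hence $\E\|g(\bY)-f(\bY)\|^2\le4\tau\|J\|_F^2$, where $\bY\sim\cN(0,\bZ_1M\bZ_1^\top+\tau I)$. As $\tau\to0$, the density of $\bY$ tends to a positive density. Fatou's lemma gives $g=f$ almost everywhere.

For the unconditional statements, include $\bX_1$ as a further integration variable in both proofs. The systems and priors we used do not depend on it. Finite risk justifies the cancellations, and for OLS it gives $\E\|J\|_F^2<\infty$. \qed

\section{Proof of Theorem~\ref{thm:unknown}}\label{app:unknown}

Constants $C$ in this section depend only on the quantities listed in the theorem. By Rademacher's theorem, applied to each coordinate in $\cH$, the gradient $\nabla f$ exists almost everywhere. Its rows have norm at most $\ell$, and $\|u^\top\nabla f\|\le L$ for unit vectors $u$.

\begin{lemma}\label{lem:exch}
For every feature map and every $\eta\in(0,1]$,
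\[
\E_1\|P_2\nabla f(\bY)\|_F^2\le2\hat d\,\ell^2+C\eta m\ell^2+C\eta^{-3d/2}L^2 .
\]
\end{lemma}

\begin{proof}
Given $\bY$, the rows $z_1,\dots,z_m$ of $\bZ_2$ are independent Gaussian vectors. Their common covariance $\sigma_2^2(I-\sigma_2^2\theta_2\theta_2^\top/\tau)$ is positive definite, since $\gamma_1<\tau$. Let $p_i$ be the conditional density of $z_i$.

Partition $\R^d$ into cubes of side $\eta$, and retain those that meet the ball of radius $\eta^{-1/2}$ around the origin. There are $N\le C\eta^{-3d/2}$ of them. Let $\underline p_i$ equal the infimum of $p_i$ on each retained cube, and zero elsewhere. On the cube containing $z$, the oscillation of $p_i$ is at most
\[
\eta\sqrt d\sup_{\|z'-z\|\le\sqrt d}\|\nabla p_i(z')\|.
\]
The integral of this bound over $z$ is at most $C\eta$, whatever the mean of $p_i$. Hence
\[
1-\int\underline p_i\le C\eta+\Pr(\|z_i\|>\eta^{-1/2}\mid\bY).
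\]
Using independent coins, call the index $i$ \emph{good} with probability $\underline p_i(z_i)/p_i(z_i)$, and \emph{bad} otherwise. By Markov's inequality, the number $n_{\rm bad}$ of bad indices satisfies
\[
\E_1n_{\rm bad}\le C\eta m+\eta\,\E_1\|\bZ_2\|_F^2\le C\eta m .
\]

Now condition on $\bY$, on the set of good indices, and on the cube of each good index. The rows remain independent, and each good row is uniform on its cube. Group the good indices into classes $c$ by cube, with sizes $n_c$. The conditional law of $\bZ_2$ is invariant under permutations within classes. Permuting the rows of $\bZ_2$ conjugates $P_2$ by the same permutation, whatever $\Psi$ and $\hat\Phi$ are. So the conditional mean $\Gamma$ of $P_2$ commutes with these permutations. It also satisfies $0\preceq\Gamma\preceq I$ and $\tr\,\Gamma\le\hat d$.

Let $i\ne i'$ lie in one class, and let $u$ be the difference of their coordinate vectors. Swapping $i$ and $i'$ negates $\Gamma u$, so $\Gamma u$ is a multiple of $u$. By symmetry the multiple $\lambda_c$ is the same for all pairs in the class. Thus $\Gamma=\lambda_cI$ on the space $E_c$ of vectors supported on the class with zero sum, and
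\[
\sum_{c:\,n_c\ge2}\lambda_c(n_c-1)\le\hat d .
\]
The orthogonal complement of $\bigoplus_cE_c$ is invariant under $\Gamma$. It has an orthonormal basis consisting of at most $N$ normalized class indicators and the bad coordinate vectors. The matrix $J=\nabla f(\bY)$ is fixed by the conditioning, so the conditional mean of $\|P_2J\|_F^2$ is
\[
\tr(J^\top\Gamma J)\le\sum_{c:\,n_c\ge2}\lambda_cn_c\ell^2+NL^2+n_{\rm bad}\ell^2\le2\hat d\,\ell^2+NL^2+n_{\rm bad}\ell^2 .
\]
Taking expectations proves the lemma.
\end{proof}

\paragraph{Approximation error.} Put $h^*=\E_Qf(\bY^*)$. By Lemma~\ref{lem:law}(i), $\E_1h^*=\E_1\hat h_\CL$ and $\Var_1h^*\le V_\CL$. By Lemma~\ref{lem:law}(ii),
\[
\tilde\bY-\bY^*=\sum_{t=2}^TO_t\delta_t-\sum_{t=2}^TO_{t-1}\delta_t .
\]
Within each sum the terms are orthogonal under $\E_Q$. Indeed, for $r<t$ the identities $P_t\delta_t=P_r\delta_r=0$ give
\begin{align*}
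\E_Q\langle O_r\delta_r,O_t\delta_t\rangle&=\langle\delta_r,P_{r+1}\cdots P_t\delta_t\rangle=0,\\
\E_Q\langle O_{r-1}\delta_r,O_{t-1}\delta_t\rangle&=\langle\delta_r,P_r\cdots P_{t-1}\delta_t\rangle=0 .
\end{align*}
Hence $\E_Q\|\tilde\bY-\bY^*\|^2\le4\sum_{t\ge2}\|\delta_t\|^2$, and so $\E_1\|\hat h_\PI-h^*\|^2\le4mL^2\varepsilon^2$. By the triangle inequality, it remains to bound $\Var_1h^*$ by the second expression in $V_*$.

\paragraph{Variance.} Define the $\cF_2$-measurable function $g(y)=\E_Qf(v_2+Q_2y)$. With $\zeta$ from Lemma~\ref{lem:law}(i), we have $h^*=\E[g(\zeta)\mid D]$ and $\E[g(\zeta)\mid\cF_2]=F_{\gamma_1}(v_2)$. The Gaussian Poincar\'e inequality, applied to $\zeta$ given $\cF_2$, yields
\[
\Var_1h^*\le\Var_1g(\zeta)\le\Var_1F_{\gamma_1}(v_2)+(\tau-\gamma_1)\,\E_1\|\nabla g(\zeta)\|_F^2 .
\]
By \eqref{eq:heat}, the first term is $\int_0^{\gamma_1}j\le(\gamma_1/\tau)V_\CL$.

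The function $g$ is $L$-Lipschitz, and it depends on $(I-P_2)y$ only through its norm. Therefore $\|(I-P_2)\nabla g\|_F\le L$. Since $P_2Q_2^\top=P_2$, we also have $P_2\nabla g(y)=\E_QP_2\nabla f(v_2+Q_2y)$ for almost every $y$. Finally, $(\bX_2,\bY^*)$ has the law of $(\bX_2,\bY)$. By Jensen's inequality,
\[
\E_1\|\nabla g(\zeta)\|_F^2\le L^2+\E_1\|P_2\nabla f(\bY)\|_F^2 .
\]
Apply Lemma~\ref{lem:exch} with $\eta=k^{-2/(3d+2)}$. For this choice $L^2\le\eta^{-3d/2}L^2=\eta m\ell^2$, which gives the stated bound. \qed

\section{Proof of Corollary~\ref{cor}}\label{app:cor}

In this section expectations are unconditional. In the family $\mathcal W$, every $\gamma_t=1$ and $\tau=T$.

\paragraph{Upper bound.} Put $c=\|\bZ_1\|_\op^2/m$ and $\alpha=1-d/m$. With $n=m$ we have $q_r=m(c+r-1)$, so
\[
\pi_t\le\exp\Big(-\alpha\sum_{i=1}^{t-1}\frac1{c+i}\Big)\le\Big(\frac{c+1}{c+t}\Big)^\alpha\le(1+c)\,\frac{T^{d/m}}t .
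\]
OLS is unbiased given $\bX_1$, with $V_\CL=T\,\tr(S_1^{-1})$ for $S_1=\bZ_1^\top\bZ_1$. By Theorems~\ref{thm:all}(a) and~\ref{thm:size}(a), the excess risk of LuPTS is at most
\[
\E\big[(1+c)\,\tr(S_1^{-1})\big]\,T^{d/m}(1+\log T).
\]
Each diagonal entry of $S_1^{-1}$ has the law of $1/\chi^2_{m-d+1}$, whose second moment is $1/((m-d-1)(m-d-3))$. So $\tr(S_1^{-1})$ has $L^2$ norm at most $d/(m-d-3)\le2d/m$. The tail bound $\Pr(\|\bZ_1\|_\op>\sqrt m+\sqrt d+u)\le e^{-u^2/2}$ \citep{ds} bounds the $L^2$ norm of $1+c$ by an absolute constant. The Cauchy--Schwarz inequality finishes the estimate.

\paragraph{Lower bound.} We use Assouad's method \citep{tsybakov}. Take $A_t=I$ and
\[
\beta=\big(\sqrt{1-(d-1)a^2},\pm a,\dots,\pm a\big),\qquad a^2=\min\{1/d,\ T/(4m)\},
\]
with independent uniform signs. Projecting a hypothesis onto the linear functions does not increase its risk, so a classical learner yields an estimate $\hat\beta$ with $\E\|\hat\beta-\beta\|^2$ at most its excess risk. Flipping one sign changes the law of $(\bX_1,\bY)$ by $2ma^2/T\le1/2$ in Kullback--Leibler divergence, and hence by at most $1/2$ in total variation. Each sign is therefore estimated wrongly with probability at least $1/4$, and each wrong sign costs at least $a^2$. The average excess risk is at least $(d-1)a^2/4\ge da^2/8$. \qed

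\end{document}
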